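\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RN}{\mathscr{R}_N}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\title[Networks with Unrestricted Weights]{A Sharp Trace Inequality and Error Estimates for Neural Networks with Unrestricted Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that a network with one hidden layer of $N$ neurons loses no derivatives on the boundary of a smooth domain: $\|v\|_{H^k(\partial\Omega)}\le CN\|v\|_{H^k(\Omega)}$ for $k\ge1$, whatever its weights and activation function. Consequently an $L^2$ boundary penalty controls the $H^2$ error for elliptic equations, and the $H^1$ error for the steady Navier--Stokes equations, without any constraint or regularization. The required boundary weights, $N^3$ and $N$, are sharp. For deep $\tanh$ networks and the planar Laplacian, the loss is still coercive in $H^2$ at each fixed complexity, but no boundary weight makes it uniformly so.
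\end{abstract}

\maketitle

\section{Introduction}

Neural networks have become a common trial class for the numerical solution of partial differential equations. In the physics-informed approach \cite{RPK}, one inserts a network $v$ into the equation and minimizes the mean square of the residual. No mesh is needed, but a boundary condition $v=g$ is no longer built into the trial functions. It is usually imposed by adding $\beta^2\|v-g\|^2_{L^2(\partial\Omega)}$ to the loss. This norm is weaker than the trace norms that the equation calls for. The gap matters in fluid dynamics, where the vorticity and the pressure live at the level of first derivatives of the velocity.

Biswas, Tian and Ulusoy \cite{BTU} obtained early error estimates for this method at fixed network complexity. For elliptic equations they minimize under a constraint $\|v\|_{H^2}\le\widetilde M$, and show that a loss $\varepsilon^2$ gives an $H^1$ error $O(\varepsilon^{1/2})$. For the Navier--Stokes equations they use a regularization term and an $H^{1/2}$ boundary norm. We ask the following question.

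\emph{Does fixing the complexity of the network already do the work of the constraint $\|v\|_{H^2}\le \widetilde M$, when the weights are left completely free?}

The literature suggests that it does not. The unconstrained loss controls the $H^{1/2}$ error \cite{SZK}, and M\"uller and Zeinhofer \cite[Theorem 8 and Remark 10]{MZ} show that $1/2$ is optimal for general trial classes. Estimates in stronger norms change the boundary term \cite{BDPS}, build the boundary values into the ansatz \cite{MZ,TFZZ}, or minimize over an admissible subclass of networks \cite{LMS}. The Navier--Stokes estimates of \cite{DJM} have constants that depend on norms of the trained network. For finite elements, an $L^2$ boundary term with weight $h^{-3/2}$ goes back to Bramble and Schatz \cite{BS}. But a network has no mesh size $h$. A single neuron can be arbitrarily steep, and neurons can collide while their coefficients diverge \cite{Fer,Zua}. Accordingly, the inverse inequalities of \cite{MSZ} depend on the separation of the inner parameters.

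We show that the answer is nevertheless yes. For one hidden layer it follows from a trace inequality whose constant depends only on the domain and the number of neurons. This gives $H^2$ error estimates with the sharp weight $\beta=N^3$, as if the mesh size were $N^{-2}$. It also gives estimates for steady Navier--Stokes flows with arbitrarily large forces. For deep $\tanh$ networks in the plane the answer is yes for a different reason, and the constant is necessarily not uniform in the complexity. As in \cite{BTU}, we work with the continuous loss and do not treat quadrature or optimization errors.

On a disc, our trace inequality is a combination of known ideas. One is the Chebyshev--Fourier analysis of Logan and Shepp \cite{LS}, through which Oskolkov \cite{Osk} found the scale $N^2$ in ridge approximation of harmonic functions. The other is the power sum argument of Hal\'asz, K\'os and Denisov; see \cite[Section 1]{Erd}. The main new step is the passage, with no loss in $N$, to arbitrary domains, where no such expansion is available. We average the network over dilations centered at a boundary point. This keeps the number of directions fixed and gains half a derivative, in the manner of velocity averaging \cite{GLPS}.

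Section 2 fixes notation and recalls three facts about polynomials, and Section 3 states the results. Sections 4, 5 and 6 contain the proofs for the trace inequality, the elliptic problem and the Navier--Stokes equations, respectively.

\section{Preliminaries}

Throughout, $\Omega\subset\R^d$, $d\ge2$, is a bounded connected open set with smooth boundary $\Gamma$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$. The norm of $H^s(\Gamma)$ is defined through $(1-\Delta_\Gamma)^{s/2}$. Unless stated otherwise, constants do not depend on the network or on its size.

\subsection{Neural Networks}
A network with activation $\sigma$ and $\ell$ hidden layers is a function
\[
v_\theta=T_{\ell+1}\circ\sigma\circ T_\ell\circ\dots\circ\sigma\circ T_1 .
\]
Here the $T_i$ are affine maps, $\sigma$ acts componentwise, and $\theta$ collects the coefficients. The \emph{architecture} is the list of dimensions. We put no restriction on $\theta$.

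A network with one hidden layer of $N$ neurons and smooth $\sigma$ belongs to
\[
\RN=\Big\{\sum_{j=1}^N g_j(w_j\cdot x):\ w_j\in\R^d,\ g_j\in C^\infty(\R)\Big\}.
\]
Differences of elements of $\RN$ lie in $\mathscr R_{2N}$. The class $\RN$ is preserved by differentiation, by affine changes of variables and by restriction to planes. Since $v(\lambda x+b)$ has the same directions $w_j$ as $v$, the class is also preserved by integration over $(\lambda,b)\in\R\times\R^d$ against a compactly supported signed measure.

\subsection{Function Approximation}
Put $E_N^k(u)=\inf_{w\in\RN}\|u-w\|_{H^k(\Omega)}$. All polynomials of degree $n$ lie in $\RN$ once $N\ge\binom{n+d-1}{d-1}$; see \cite{Pin}. Hence
\begin{equation}\label{approx}
E_N^k(u)\le CN^{-(s-k)/(d-1)}\|u\|_{H^s(\Omega)},\qquad s\ge k .
\end{equation}

From now on $T_n$ and $U_n$ denote the Chebyshev polynomials, so that $T_n'=nU_{n-1}$. Let $D$ be the unit disc and $w_\theta=(\cos\theta,\sin\theta)$. For $n,m\ge1$ one has \cite{LS}
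\begin{equation}\label{LS}
\int_D U_{n-1}(w_\theta\cdot x)\,U_{m-1}(w_\phi\cdot x)\,dx
=\delta_{nm}\,\frac{\pi}{n}\sum_{k=0}^{n-1}e^{i(n-1-2k)(\theta-\phi)} .
\end{equation}
We also use a result of Lachance, Saff and Varga.

\begin{theorem}[\cite{LSV}]\label{thmLSV}
For each integer $M\ge1$ there is a polynomial $q$ of degree less than $M$ with $|q|\le1$ on the unit circle, $q(1)=0$ and $q(0)=\cos^M(\pi/2M)$.
\end{theorem}

\section{Main results}

\subsection{Trace inequality}

\begin{theorem}\label{thmtrace}
For every $N\ge1$ and $v\in\RN$,
\begin{equation}\label{trace1}
\|\nabla_\Gamma v\|_{L^2(\Gamma)}\le C(\Omega)\,N\,\|\nabla v\| .
\end{equation}
Consequently, for every integer $k\ge1$,
\begin{equation}\label{tracek}
\|v\|_{H^k(\Gamma)}\le C(\Omega,k)\,N\,\|v\|_{H^k(\Omega)} .
\end{equation}
\end{theorem}

By lower semicontinuity, \eqref{tracek} extends to the closure of $\RN$ in $H^k(\Omega)$. It therefore covers every activation in $H^k_{\rm loc}(\R)$, including ReLU when $k=1$. It fails for $k=0$ even when $N=1$, as a ridge function concentrated on a thin cap of a ball shows.

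\subsection{Elliptic case}
Let $u\in H^2(\Omega)$ solve $\mathscr Lu=f$ in $\Omega$ and $u=g$ on $\Gamma$. Here $\mathscr L:H^2(\Omega)\to L^2(\Omega)$ is a bounded elliptic operator that satisfies the usual estimate
\begin{equation}\label{reg}
\|w\|_{H^2(\Omega)}\le C\big(\|\mathscr Lw\|+\|w\|_{H^{3/2}(\Gamma)}\big).
\end{equation}

\begin{theorem}\label{thmell}
Let $v\in\RN$ and $\varepsilon=\|\mathscr Lv-f\|+N^3\|v-g\|_{L^2(\Gamma)}$. Then
\begin{equation}\label{ell1}
\|u-v\|_{H^2(\Omega)}\le C\big(\varepsilon+E^2_N(u)\big),
\end{equation}
where $C$ depends only on $\Omega$ and $\mathscr L$. In particular $\|v\|_{H^2(\Omega)}\le C(\varepsilon+\|u\|_{H^2(\Omega)})$. If $g=0$, then also
\begin{equation}\label{ell2}
\|u-v\|_{H^2(\Omega)}\le C\big(\varepsilon+\varepsilon^{1/4}\|f\|^{3/4}\big).
\end{equation}
\end{theorem}

Thus the $H^2$ bound assumed in \cite{BTU} is automatic. The term $E_N^2(u)$ is at most the best approximation error of networks with $N$ neurons, and it obeys \eqref{approx}. The right side of \eqref{ell2} involves only the loss and the data. The next result shows that the powers of $N$ cannot be lowered on any domain.

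\begin{theorem}\label{thmsharp}
For every $\eta>0$ there is $c>0$ with the following property. For all large $N$ there is a network $v=\sum_{j=1}^N a_j\sin(w_j\cdot x+b_j)$ with $\|\nabla^2v\|=1$ and
\begin{equation}\label{sharp}
\|\Delta v\|+cN\|\nabla v\|_{L^2(\Gamma)}+cN^3\|v\|_{L^2(\Gamma)}\le\eta .
\end{equation}
Hence, for $\mathscr L=-\Delta$, the weight $N^3$ in Theorem \ref{thmell} cannot be replaced by $o(N^3)$. The best constant in \eqref{trace1} has exact order $N$.
\end{theorem}

\begin{remark}
A sine neuron is a $C^2(\overline\Omega)$ limit of $\tanh$ networks with parallel weight vectors. So the exponents are also sharp for $\tanh$ if $N$ counts distinct directions. We do not know whether they are sharp for $\tanh$ if $N$ counts neurons.
\end{remark}

With more hidden layers, coercivity survives but its uniformity does not.

\begin{theorem}\label{thmdeep}
Let $\sigma=\tanh$.
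\begin{enumerate}
\item[(i)] Let $d=2$. For each architecture, of any depth, there is a constant $C_*$ such that, for all $\theta$,
\[
\|v_\theta\|_{H^2(\Omega)}\le C_*\big(\|\Delta v_\theta\|+\|v_\theta\|_{L^2(\Gamma)}\big).
\]
\item[(ii)] Let $d\ge2$ and $\eta>0$. There is an architecture with two hidden layers that contains, for every $\beta>0$, a network with $\|\Delta v\|+\beta\|v\|_{L^2(\Gamma)}<\eta\|v\|_{H^2(\Omega)}$.
\end{enumerate}
\end{theorem}

By (i), sublevel sets of the unconstrained Poisson loss are bounded in $H^2$ at each fixed complexity. Our proof gives no explicit value of $C_*$. Part (i) is false for $\sigma=\arctan$; see Remark \ref{arctan}.

\subsection{Incompressible Navier--Stokes Equations}
Let $d\in\{2,3\}$ and $f\in L^2(\Omega)^d$, and consider
\begin{equation}\label{NS}
-\Delta u+u\cdot\nabla u+\nabla p=f,\qquad \nabla\cdot u=0,\qquad u|_\Gamma=0 .
\end{equation}
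For $v\in(\RN)^d$ and any $q\in H^1(\Omega)$, put
\begin{equation}\label{NSloss}
\varepsilon=\|-\Delta v+v\cdot\nabla v+\nabla q-f\|+\|\nabla\cdot v\|+N\|v\|_{L^2(\Gamma)} .
\end{equation}
This loss contains only $L^2$ norms and has no regularization term.

\begin{theorem}\label{thmNS}
\begin{enumerate}
\item[(i)] There are $\varepsilon_0,C>0$, depending only on $\Omega$, such that $\varepsilon\le\varepsilon_0$ implies $\|v\|_{H^1(\Omega)}\le C(\|f\|+\varepsilon)$.
\item[(ii)] Let $(v_n,q_n)$ have arbitrary sizes $N_n$ and losses $\varepsilon_n\to0$. Then a subsequence converges strongly in $H^1\times L^2/\R$ to a solution $(u,p)$ of \eqref{NS}. If the linearization of \eqref{NS} at $u$ is invertible, then for large $n$ in this subsequence,
\[
\|u-v_n\|_{H^1(\Omega)}+\|p-q_n\|_{L^2/\R}\le C(\Omega,f,u)\min\big\{\varepsilon_n+E^1_{N_n}(u),\ \varepsilon_n^{1/2}\big\}.
\]
\item[(iii)] Both statements fail, already for $f=0$, if the weight $N$ in \eqref{NSloss} is replaced by $o(N)$.
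\end{enumerate}
\end{theorem}

\begin{remark}
A network in $(x,t)$ with one hidden layer lies in $\RN$ at each time. By \eqref{tracek}, interpolation and Young's inequality,
\[
\|v\|^4_{L^4(0,T;H^{1/2}(\Gamma))}\le C\lambda^{-1}N^4\|v\|^4_{L^4(0,T;L^2(\Gamma))}+\lambda\|v\|^4_{L^4(0,T;H^1(\Omega))}.
\]
The last term is the regularizer in the time-dependent loss of \cite{BTU}. So for these networks that loss is dominated by one with no fractional norm. We do not remove the regularizer in the time-dependent case.
\end{remark}

\section{Trace Inequality: Proof of the Main Theorem}

We start with the disc.

\begin{lemma}\label{disc}
If $d=2$ and $v\in\RN$, then $\|\partial_\phi v\|_{L^2(\partial D)}\le\frac{\pi}{2}N\|\nabla v\|_{L^2(D)}$, where $\phi$ is the polar angle.
\end{lemma}

\begin{proof}
By density we may take $v=\sum_{j=1}^N\sum_n a_{jn}T_n(w_{\theta_j}\cdot x)$, a finite sum. Put
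\[
S_n(k)=\sum_{j=1}^N a_{jn}e^{in\theta_j}z_j^k,\qquad z_j=e^{-2i\theta_j}.
\]
On $\partial D$ we have $v=\sum_n\operatorname{Re}(e^{-in\phi}S_n(0))$. In $D$ we have
\[
\partial_1v+i\partial_2v=\sum_{j,n}na_{jn}e^{i\theta_j}U_{n-1}(w_{\theta_j}\cdot x).
\]
With \eqref{LS}, these give
\begin{equation}\label{parseval}
\|\partial_\phi v\|^2_{L^2(\partial D)}=\pi\sum_{n\ge1}n^2|S_n(0)|^2,\qquad
\|\nabla v\|^2_{L^2(D)}=\pi\sum_{n\ge1}n\sum_{k=0}^{n-1}|S_n(k)|^2 .
\end{equation}

Fix $n$, take $q$ from Theorem \ref{thmLSV} with $M=\lceil n/N\rceil$, and set $Q(z)=\prod_jq(\bar z_jz)$. Then $\deg Q<n$, $Q(z_j)=0$, and $|Q|\le1$ on the unit circle. Also $1-Q(0)\le N\pi^2/(8M)$. Write $1-Q=\sum_{k<n}c_kz^k$. Then $S_n(0)=\sum_kc_kS_n(k)$, and by Parseval's identity
\[
\sum_k|c_k|^2\le2-2Q(0)\le\frac{\pi^2N^2}{4n}.
\]
The Cauchy--Schwarz inequality and \eqref{parseval} finish the proof.
\end{proof}

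We now pass to a general curve. Let $\kappa=10^{-3}$, and let $\gamma\in C^2[-20,20]$ satisfy $|\gamma'|,|\gamma''|\le\kappa$. Put
\[
a(s)=(s,\gamma(s)),\qquad \Omega_\gamma=\{a(s)+ye_2:\ |s|<20,\ 0<y<20\}.
\]
We use the area-preserving affine charts
\[
A_s(x,y)=a(s)+xa'(s)+ye_2 .
\]
By Taylor's formula,
\begin{equation}\label{taylor}
A_s(x,y)=a(s+x)+y'e_2\quad\text{with}\quad|y'-y|\le\kappa x^2/2 .
\end{equation}

For $0<t\le1/2$, let $D_t$ be the disc of radius $1/2$ whose lowest point is $(0,t^2)$. On $D_t$ we have $x^2+t^2\le y\le5/4$. Fix $\zeta\in C_c^\infty(1,2)$ with $\zeta\ge0$ and $\int\zeta=1$, and define
\[
M_sF(z)=\int\lambda\zeta(\lambda)F(A_s(\lambda z))\,d\lambda,\qquad
\delta_tW(x,y)=W(x+t,y)-W(x-t,y).
\]
The next lemma says that, on average over $s$, the operator $M_s$ gains half a tangential derivative. The constants in the next two lemmas do not depend on $\gamma$.

\begin{lemma}\label{avg}
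For $F\in L^2(\Omega_\gamma)$,
\[
\int_{-2}^2\int_0^{1/2}\|\delta_tM_sF\|^2_{L^2(D_t)}\,\frac{dt}{t^2}\,ds\le C\|F\|^2_{L^2(\Omega_\gamma)} .
\]
\end{lemma}

\begin{proof}
\emph{Localization.} For $\rho=2,1,\frac12,\dots$ let $\Sigma_\rho=\{\rho^2/4<y\le\rho^2\}$. Divide $[-2,2]$ into intervals $I=[s_I,s_I+\rho]$, and put
\[
B_I=\{a(s')+y'e_2:\ |s'-s_I|\le5\rho,\ \rho^2/8\le y'\le3\rho^2\}.
\]
These sets lie in $\Omega_\gamma$ and have bounded overlap as $\rho$ and $I$ vary.

Let $s\in I$ and $(x,y)\in D_t\cap\Sigma_\rho$. Then $|x|,t\le\rho$, so \eqref{taylor} gives $A_s(\lambda(x\pm t),\lambda y)\in B_I$ for $1<\lambda<2$. On $D_t\cap\Sigma_\rho$ we may therefore replace $F$ by $F1_{B_I}$. After summing over $\rho$ and $I$, it suffices to prove, for $F$ supported in $B_I$, that
\begin{equation}\label{box}
\int_I\int_0^\infty\|\delta_tM_sF\|^2_{L^2(\R^2)}\,\frac{dt}{t^2}\,ds\le C\|F\|_{L^2(\R^2)}^2 .
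\end{equation}

Replace $F$ by $F(A_{s_I}(\rho X_1,\rho^2X_2))$, and replace $\gamma$ by
\[
s\mapsto\rho^{-2}\big(\gamma(s_I+\rho s)-\gamma(s_I)-\rho s\gamma'(s_I)\big).
\]
Both sides of \eqref{box} change by the same factor $\rho^{-3}$, and the bound on $\gamma''$ is preserved. So we may assume $I=[0,1]$ and $\gamma(0)=\gamma'(0)=0$. Then $|\gamma'|\le\kappa$ on $I$. Moreover, for $s\in I$ and $X\in\operatorname{supp}F$,
\begin{equation}\label{sep}
|X_1-s|\le6,\qquad 1/10\le X_2-\gamma(s)\le4 .
\end{equation}

\emph{Fourier transform.} We have
\[
M_sF(A_s^{-1}X)=\int\lambda\zeta(\lambda)F\big(a(s)+\lambda(X-a(s))\big)\,d\lambda .
\]
Let $\zeta_1(\mu)=\mu^{-1}\zeta(1/\mu)$. The Fourier transform of this function of $X$ is $e^{-ia(s)\cdot\xi}J(a(s)\cdot\xi,\xi)$, where
\begin{equation}\label{J}
J(\tau,\xi)=\int\zeta_1(\mu)e^{i\mu\tau}\widehat F(\mu\xi)\,d\mu=\int F(X)\,\widehat{\zeta_1}(X\cdot\xi-\tau)\,dX .
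\end{equation}
In the variable $X$, the operator $\delta_t$ has symbol $2i\sin(t\,a'(s)\cdot\xi)$. Since $\int_0^\infty4\sin^2(t\alpha)\,t^{-2}dt=2\pi|\alpha|$, the left side of \eqref{box} is a constant times
\[
\int_{\R^2}\int_I|a'(s)\cdot\xi|\,|J(a(s)\cdot\xi,\xi)|^2\,ds\,d\xi .
\]

If $|\xi_1|>\kappa|\xi_2|$, then $s\mapsto a(s)\cdot\xi$ is strictly monotone on $I$. The inner integral is then at most
\[
\int_\R|J(\tau,\xi)|^2d\tau=2\pi\int\zeta_1(\mu)^2|\widehat F(\mu\xi)|^2d\mu ,
\]
and the integral of this in $\xi$ is at most $C\|F\|^2_{L^2}$.

If $|\xi_1|\le\kappa|\xi_2|$, then \eqref{sep} gives $|(X-a(s))\cdot\xi|\ge|\xi|/20$. The second formula in \eqref{J} yields $|J(a(s)\cdot\xi,\xi)|\le C(1+|\xi|)^{-2}\|F\|_{L^2}$. Since $|\xi|(1+|\xi|)^{-4}$ is integrable on $\R^2$, we obtain \eqref{box}.
\end{proof}

\begin{lemma}\label{local}
Let $d=2$, $v\in\RN$ and $h(s)=v(a(s))$. Then
\[
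\|h'\|_{L^2(-1,1)}\le CN\|\nabla v\|_{L^2(\Omega_\gamma)}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: second differences above the curve.} The functions
\[
V_s(z)=\int\zeta(\lambda)v(A_s(\lambda z))\,d\lambda
\]
and $\delta_tV_s$ belong to $\RN$. The lower half of $\partial D_t$ contains two points $(\pm t,y_t)$, where $2t^2\le y_t\le3t^2$. The arc between them has angle at most $2\pi t$. The increment of $\delta_tV_s$ along this arc is
\[
Z(s,t)=V_s(2t,y_t)-2V_s(0,y_t)+V_s(-2t,y_t).
\]
Lemma \ref{disc}, rescaled to $D_t$, and the Cauchy--Schwarz inequality give
\[
|Z(s,t)|^2\le CN^2t\,\|\delta_t\nabla V_s\|^2_{L^2(D_t)} .
\]
Now $\nabla V_s=(M_s\partial_1v+\gamma'(s)M_s\partial_2v,\ M_s\partial_2v)$. Hence Lemma \ref{avg} gives
\begin{equation}\label{Z}
\int_0^{1/2}\|Z(\cdot,t)\|^2_{L^2(-2,2)}\frac{dt}{t^3}\le CN^2\|\nabla v\|^2_{L^2(\Omega_\gamma)} .
\end{equation}

\emph{Step 2: descent to the curve.} Define
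\[
Y_th(s)=\int\zeta(\lambda)\big[h(s+2\lambda t)-2h(s)+h(s-2\lambda t)\big]d\lambda .
\]
Let $m\in\{0,\pm2\}$. By \eqref{taylor}, the point $A_s(\lambda mt,\lambda y_t)$ lies vertically above $a(s+\lambda mt)$, at a height between $0$ and $7t^2$. Put $\varphi(y)=\|\partial_2v(a(\cdot)+ye_2)\|_{L^2(-4,4)}$. Minkowski's inequality gives
\[
\|Z(\cdot,t)-Y_th\|_{L^2(-2,2)}\le4\int_0^{7t^2}\varphi(y)\,dy .
\]
Substituting $r=7t^2$ and using Hardy's inequality, we get
\[
\int_0^{1/2}\Big(\int_0^{7t^2}\varphi\Big)^2\frac{dt}{t^3}
=\frac72\int_0^{7/4}\Big(\frac1r\int_0^r\varphi\Big)^2dr\le14\|\nabla v\|^2_{L^2(\Omega_\gamma)} .
\]
So \eqref{Z} also holds with $Y_th$ in place of $Z(\cdot,t)$.

\emph{Step 3: recovery of $h'$.} Subtract a constant from $v$. The trace theorem and Poincar\'e's inequality then give $\|h\|_{H^{1/2}(-6,6)}\le C\|\nabla v\|_{L^2(\Omega_\gamma)}$.

Take $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$. The symbol of $Y_t$ is $\omega(t\xi)$, where $\omega(r)=\int\zeta(\lambda)(2\cos2\lambda r-2)\,d\lambda$. The function $\omega$ is even, bounded, $O(r^2)$ at $0$, and not identically zero. By Plancherel's theorem there is $c>0$ with
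\[
c\|(\chi h)'\|^2_{L^2(\R)}=\int_0^\infty\|Y_t(\chi h)\|^2_{L^2(\R)}\frac{dt}{t^3}.
\]
The range $t>1/2$ contributes at most $C\|h\|^2_{L^2(-2,2)}$. For $t\le1/2$, the function $Y_t(\chi h)-\chi Y_th$ is supported in $[-4,4]$. It is bounded pointwise by
\[
Ct^2|h(s)|+Ct\sum_\pm\int\zeta(\lambda)|h(s\pm2\lambda t)-h(s)|\,d\lambda ,
\]
so it contributes at most $C\|h\|^2_{H^{1/2}(-6,6)}$. The remaining term $\chi Y_th$ was bounded in Step 2.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thmtrace}.}
Fix a point of $\Gamma$ and apply a rigid motion and a large dilation. Near this point, $\Gamma$ is then a graph $x_d=\gamma(x')$ over $[-20,20]^{d-1}$ with $|\nabla\gamma|,|\nabla^2\gamma|\le\kappa$. The region $0<x_d-\gamma(x')<20$ over this cube lies in $\Omega$.

For each $i<d$, apply Lemma \ref{local} to the restriction of $v$ to the planes parallel to $e_i$ and $e_d$, and integrate in the other variables. This bounds $\partial_i[v(x',\gamma(x'))]$ in $L^2((-1,1)^{d-1})$ by $CN\|\nabla v\|$. A finite cover of $\Gamma$ gives \eqref{trace1}.

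The usual trace theorem now gives \eqref{tracek} for $k=1$. The general case follows because $\partial^\alpha v\in\RN$ and $\|v\|_{H^k(\Gamma)}\le C\sum_{|\alpha|<k}\|\partial^\alpha v\|_{H^1(\Gamma)}$. \qed

\section{Elliptic Equations: Proofs of Main Theorems}

The error $u-v$ is not itself a network. The next lemma transfers the trace inequality to it.

\begin{lemma}\label{key}
Let $k\in\{1,2\}$, $0<\eta\le1$, $u\in H^k(\Omega)$, $v\in\RN$ and $e=u-v$. Then
\[
\|e\|_{H^{k-1/2}(\Gamma)}\le\eta\|e\|_{H^k(\Omega)}+C(N/\eta)^{2k-1}\|e\|_{L^2(\Gamma)}+CE_N^k(u).
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the spectral projection of $(1-\Delta_\Gamma)^{1/2}$ on $[0,\Lambda]$. For $w\in\RN$, write
\[
e=\Pi e+(1-\Pi)(w-v)+(1-\Pi)(u-w)\quad\text{on }\Gamma .
\]
In $H^{k-1/2}(\Gamma)$, the first term is at most $\Lambda^{k-1/2}\|e\|_{L^2(\Gamma)}$, and the third is at most $C\|u-w\|_{H^k(\Omega)}$. Since $w-v\in\mathscr R_{2N}$, inequality \eqref{tracek} bounds the second by
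\[
\Lambda^{-1/2}\|w-v\|_{H^k(\Gamma)}\le C_1N\Lambda^{-1/2}\big(\|e\|_{H^k(\Omega)}+\|u-w\|_{H^k(\Omega)}\big).
\]
Choose $\Lambda=(C_1N/\eta)^2$ and take the infimum over $w$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thmell}.}
Apply \eqref{reg} to $u-v$, and then Lemma \ref{key} with $k=2$ and $\eta$ small. This gives \eqref{ell1}. The bound on $v$ follows from $E^2_N(u)\le\|u\|_{H^2(\Omega)}$. If $g=0$, interpolation and \eqref{tracek} give
\[
\|v\|_{H^{3/2}(\Gamma)}\le\|v\|_{L^2(\Gamma)}^{1/4}\|v\|_{H^2(\Gamma)}^{3/4}
\le C\varepsilon^{1/4}\|v\|_{H^2(\Omega)}^{3/4}\le C\varepsilon^{1/4}(\varepsilon+\|f\|)^{3/4}.
\]
Now \eqref{ell2} follows from \eqref{reg}. \qed

\medskip
For the lower bound we approximate a harmonic boundary layer by a polynomial in the normal variable.

\begin{lemma}\label{poly}
For each $\eta>0$ there is $K$ such that, for every $R\ge1$, some real polynomial $P$ of degree at most $K\sqrt R$ satisfies
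\[
\big|\partial_y^j(P(y)-e^{-y})\big|\le\eta(1+y)^{-d},\qquad0\le y\le R,\quad j=0,1,2 .
\]
\end{lemma}

\begin{proof}
Let $K_0\ge1$, $m=\lceil K_0\sqrt R\rceil$ and $E(y)=T_m(1-2y/R)/T_m(1+2/R)$. The denominator equals $\cosh(2m\operatorname{arsinh}R^{-1/2})$, which is at least $e^{K_0}/2$. So Markov's inequality gives $\|E\|_{C^2[0,R]}\le CK_0^4e^{-K_0}$. Since $E(-1)=1$, the function $p=(1-E)/(1+y)$ is a polynomial of degree less than $m$.

The function $\Phi(s)=s^{-d}e^{1-1/s}$ is smooth on $[0,2]$. Choose a polynomial $\Psi$ close to it in $C^2[0,2]$, and put $P=p^d\Psi(p)$. Then
\[
(1+y)^d(P-e^{-y})=(1-E)^d\,\Psi\Big(\frac{1-E}{1+y}\Big)-\Phi\Big(\frac1{1+y}\Big).
\]
Choosing first $\Psi$ and then $K_0$ makes the right side as small as we wish in $C^2[0,R]$, uniformly in $R$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thmsharp}.}
Take a ball that contains $\Omega$ and touches $\Gamma$. Choose coordinates in which a contact point is $0$ and $|x|^2\le Lx_d$ on $\overline\Omega$. For all $y>0$ we then have
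\[
|\Omega\cap\{x_d\le y\}|\le Cy^{(d+1)/2},\qquad|\Gamma\cap\{x_d\le y\}|\le Cy^{(d-1)/2}.
\]
An interior tangent ball shows that $|\Omega\cap\{x_d\le y\}|\ge cy^{(d+1)/2}$ for small $y$.

We may assume $\eta\le1/10$. Take $K$ and $P$ from Lemma \ref{poly} with $R=((N-1)/K)^2$. Put
\[
\delta=L/R,\qquad w(x)=e^{ix_1/\delta}P(x_d/\delta).
\]
The function $e^{(ix_1-x_d)/\delta}$ is harmonic. So for large $N$, with constants that depend only on $\Omega$,
\begin{gather*}
\|\nabla^2w\|\ge c\,\delta^{(d+1)/4-2},\qquad\|\Delta w\|\le C\eta\,\delta^{(d+1)/4-2},\\
\|w\|_{L^2(\Gamma)}+\delta\|\nabla w\|_{L^2(\Gamma)}\le C\delta^{(d-1)/4}.
\end{gather*}
Therefore
\begin{equation}\label{w}
\|\Delta w\|^2+\eta^2\delta^{-1}\|\nabla w\|^2_{L^2(\Gamma)}+\eta^2\delta^{-3}\|w\|^2_{L^2(\Gamma)}<C\eta^2\|\nabla^2w\|^2 .
\end{equation}

In the definition of $w$, replace $x_d$ by $(e^{i\tau x_d}-1)/(i\tau)$. For small $\tau$, inequality \eqref{w} persists. Since $\deg P<N$, the new function has the form $\sum_{j=0}^{N-1}c_je^{i(x_1/\delta+j\tau x_d)}$. Its real part or its imaginary part satisfies \eqref{w}, and each is a sine network with $N$ neurons. As $\delta=LK^2/(N-1)^2$, normalizing and renaming $\eta$ gives \eqref{sharp}. Taking $f=g=0$ then proves the claim about $N^3$.

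Finally, suppose that \eqref{trace1} holds with a constant $K_N\ge1$ in place of $C(\Omega)N$. Then \eqref{tracek} holds for $k=2$ with constant $CK_N$. By \eqref{reg}, interpolation and Young's inequality,
\[
\|v\|_{H^2(\Omega)}\le C\big(\|\Delta v\|+K_N^3\|v\|_{L^2(\Gamma)}\big),\qquad v\in\RN .
\]
Now \eqref{sharp} with $\eta=1/(2C)$ forces $K_N\ge c'N$. \qed

\medskip
For deep networks we need the following facts. ``Definable'' refers to the real exponential field, with parameters.
\begin{enumerate}
\item[(a)] This structure is o-minimal \cite{Wil}. In particular, it has definable choice, and discrete definable sets are finite.
\item[(b)] A Hausdorff limit of compact sets from a definable family is definable. This is a consequence of the Marker--Steinhorn theorem; see \cite{vdD}.
\item[(c)] The germs at $+\infty$ of definable functions embed in the field $\mathbb T$ of logarithmic-exponential series, as an ordered exponential field over $\R$ \cite{DMM}.
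\item[(d)] An element of $\mathbb T$ is a formal sum of countably many monomials with real coefficients. It splits uniquely as $Z+r+\epsilon$, with $Z$ purely infinite, $r$ real and $\epsilon$ infinitesimal. Its exponential is $e^Ze^r\sum\epsilon^n/n!$, and $e^Z$ is a monomial. In a product, or in a power series in an infinitesimal, each monomial receives finitely many contributions. See \cite[Section 3.1 and Appendix A]{ADH}.
\end{enumerate}
Fix a $\tanh$ architecture on $\R^2$. Let $\mathscr G$ be the set of sums of a network with this architecture and an affine function. It is a definable family, invariant under scalar multiplication and affine changes of variables.

\begin{lemma}\label{rigid}
If a harmonic function $h$ is a uniform limit of elements of $\mathscr G$ on a closed disc $B$, then $h$ is a polynomial on $B$.
\end{lemma}

\begin{proof}
By (b), $h|_B$ is definable. By (a), there is a definable curve of parameters $\theta(t)$ whose functions $v_t\in\mathscr G$ satisfy $\sup_B|v_t-h|\le1/t$. By (c), we may regard the components of $\theta$ as elements of $\mathbb T$.

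Let $\mathscr A$ be the smallest $\mathbb Q$-algebra of functions on $\R^2$ that contains $x_1$, $x_2$ and all coefficients of these series, and is closed under $\exp$ and $\tanh$. It is countable. Its elements are definable and real analytic on all of $\R^2$.

Fix $x\in B$. Let $\mathbb T_x$ be the ring of series whose coefficients lie in $\mathscr A(x)=\{H(x):H\in\mathscr A\}$. We claim that $\mathbb T_x$ is closed under $\tanh$. Let $z=Z+r+\epsilon\in\mathbb T_x$.
\begin{itemize}
\item If $Z=0$, then $\tanh z$ is a power series in $\epsilon$ with coefficients in $\mathbb Q[\tanh r]$.
\item If $Z>0$, then $e^{-2z}$ is an infinitesimal element of $\mathbb T_x$, and $\tanh z=1+2\sum_{n\ge1}(-e^{-2z})^n$.
\item The case $Z<0$ follows because $\tanh$ is odd.
\end{itemize}
So the germ of $t\mapsto v_t(x)$ lies in $\mathbb T_x$. Its constant term is $h(x)$, and hence $h(x)\in\mathscr A(x)$.

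By Baire's theorem, $h$ agrees with a single $H\in\mathscr A$ on an open set. By analyticity, $H=h$ on $B$ and $H$ is harmonic on $\R^2$. The entire function $\partial_1H-i\partial_2H$ is definable. By (a), it is constant or takes each value finitely often. By Picard's theorem it is a polynomial, as observed in \cite{PS}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thmdeep}.}
(i) Let $B'=B(e_2,1/4)$ and $B_j=B(2^je_2,2^{j-1})$ for $j\ge0$. Consecutive discs $B_j$ overlap. We claim that for each $\eta>0$ there is an integer $n$ such that, for all $v\in\mathscr G$,
\begin{equation}\label{cone}
\int_{B'}|\nabla^2v|^2\le\sum_{j=0}^n\int_{B_j}\Big(n|\Delta v|^2+\eta\,2^{-3j/2}|\nabla^2v|^2\Big).
\end{equation}

If not, choose for each $n$ a counterexample $v_n$ for which the left side equals $1$. After subtracting affine functions, $v_n$ is bounded in each $H^2(B_j)$. A subsequence converges to a harmonic function $h$ on $\bigcup B_j$, weakly in $H^2$ and uniformly on each $B_j$. By the interior elliptic estimate, the convergence is strong in $H^2(B')$, so $\nabla^2h\not\equiv0$. By Lemma \ref{rigid} and analytic continuation, $h$ is a polynomial. Hence $\int_{B_j}|\nabla^2h|^2\ge c4^j$. This contradicts $\int_{B_j}|\nabla^2h|^2\le\eta^{-1}2^{3j/2}$, and the claim follows.

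Let $r_0=r_0(\Omega)$ be small and $r_1=2^{-n}r_0$. Apply \eqref{cone} with origin $a\in\Gamma$, with $e_2$ the inner normal at $a$, and with unit of length $r\in(0,r_1)$. Then integrate against $r^{-2}dr\,da$.

Let $x\in\Omega$ and $\rho=\operatorname{dist}(x,\Gamma)$. If $x$ lies in the copy of $B_j$, then $2^jr$ is comparable to $\rho$ and $|x-a|\le C\rho$. Such pairs $(a,r)$ have measure at most $C2^j$. If $\rho<r_1/2$, the pairs for which $x$ lies in the copy of $B'$ have measure at least $c>0$. It follows that
\[
\int_{\{\operatorname{dist}(\cdot,\Gamma)<r_1/2\}\cap\Omega}|\nabla^2v|^2\le C(\Omega,n)\|\Delta v\|^2+C(\Omega)\,\eta\,\|\nabla^2v\|^2 .
\]
Choose $\eta$ small, and use the interior estimate on the rest of $\Omega$. This gives $\|v\|_{H^2(\Omega)}\le C_*(\|\Delta v\|+\|v\|)$. The standard duality bound $\|v\|\le C(\|\Delta v\|+\|v\|_{L^2(\Gamma)})$ completes the proof.

(ii) Assume that $0\in\Gamma$, with inner normal $e_d$. The Schwartz function $\psi(x)=1-\tanh|x|^2$ has nonzero integral. So its translates and dilates span a dense subspace of $H^2(\R^d)$. Approximate an element of $H^2(\R^d)$ that is harmonic and nonzero on $\R^d_+$. This gives $W$ in the span with
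\[
\|\Delta W\|_{L^2(\R^d_+)}<\eta\|\nabla^2W\|_{L^2(\R^d_+)} .
\]
Put $W_\delta=\delta^{2-d/2}W(\cdot/\delta)$. As $\delta\to0$, the norms $\|\Delta W_\delta\|$ and $\|\nabla^2W_\delta\|$ tend to the two norms above, while $\|W_\delta\|_{L^2(\Gamma)}=O(\delta^{3/2})$. So for any $\beta$, the function $W_\delta$ satisfies the required strict inequality when $\delta$ is small.

The functions $x_i$ and $x_i^2$ are multiples of limits of difference quotients of $\tanh(1+\tau x_i)$ at $\tau=0$. Hence $W_\delta$ is a $C^2(\overline\Omega)$ limit of networks with two hidden layers, whose architecture does not depend on $\delta$. \qed

\begin{remark}\label{arctan}
For $s>0$ we have $1/s=\lim_{\tau\to\infty}\tau(\pi/2-\arctan\tau s)$. Products are again obtained from difference quotients. So one $\arctan$ architecture with three hidden layers approximates in $C^2(\overline\Omega)$ each planar harmonic function $(x_2-a_2)/|x-a|^2$ with $a\notin\overline\Omega$. If $\delta=\operatorname{dist}(a,\Omega)$ is small, this function has $H^2$ norm of order $\delta^{-2}$ and $L^2(\Gamma)$ norm $O(\delta^{-1/2})$. Thus Theorem \ref{thmdeep}(i) fails for $\arctan$.
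\end{remark}

\section{Navier--Stokes Equations: Proof of the Main Theorem}

\subsection{Functional analytic framework}
Let $V=\{y\in H^1_0(\Omega)^d:\nabla\cdot y=0\}$. The linearization of \eqref{NS} at $u$ is the map
\[
\mathcal T_u:V\to V',\qquad \mathcal T_uy=-\Delta y+u\cdot\nabla y+y\cdot\nabla u .
\]
We use three standard facts; see \cite[Chapters III and IV]{Gal}.
\begin{itemize}
\item One has $\|q\|_{L^2/\R}\le C\|\nabla q\|_{H^{-1}}$.
\item The Stokes problem $-\Delta z+\nabla\pi=\varphi$ with $z\in V$ and $\int\pi=0$ satisfies $\|z\|_{W^{2,3/2}}+\|\pi\|_{W^{1,3/2}}\le C\|\varphi\|_{L^{3/2}}$.
\item The Stokes problem with prescribed divergence and boundary values satisfies the estimate \eqref{bH1} below.
\end{itemize}

\subsection{Stokes decomposition}
For $v\in H^1(\Omega)^d$ write $v=y+b$, where $y\in V$ and $(\nabla b,\nabla z)=0$ for all $z\in V$. Thus $b$ solves the unforced Stokes system with the divergence and boundary values of $v$, and
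\begin{equation}\label{bH1}
\|b\|_{H^1}\le C\big(\|\nabla\cdot v\|+\|v\|_{H^{1/2}(\Gamma)}\big).
\end{equation}
The following duality estimate is familiar from the theory of very weak solutions.

\begin{lemma}\label{bL3}
For $d\le3$ one has $\|b\|_{L^3}\le C(\|\nabla\cdot v\|+\|v\|_{L^2(\Gamma)})$.
\end{lemma}

\begin{proof}
For smooth $\varphi$, let $(z,\pi)$ be as above, and let $\nu$ be the outer normal. Integration by parts gives
\[
(b,\varphi)=\int_\Gamma v\cdot(\pi\nu-\partial_\nu z)-(\pi,\nabla\cdot v).
\]
For $d\le3$, the space $W^{1,3/2}(\Omega)$ maps boundedly into $L^2(\Omega)$ and into $L^2(\Gamma)$. The claim follows by duality.
\end{proof}

\subsection{Proof of Theorem \ref{thmNS}}
(i) Let $r$ be the momentum residual in \eqref{NSloss}, and test its definition with $y$. Since
\[
(v\cdot\nabla v,y)=(b\cdot\nabla v,y)-(y\cdot\nabla y,b),
\]
we obtain
\[
\|\nabla y\|^2\le\|f+r\|\,\|y\|+\|b\|_{L^3}\|y\|_{L^6}\big(\|\nabla v\|+\|\nabla y\|\big).
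\]
Lemma \ref{bL3} gives $\|b\|_{L^3}\le C\varepsilon$. So for small $\varepsilon$,
\[
\|y\|_{H^1}\le C(\|f\|+\varepsilon)+\tfrac14\|v\|_{H^1}.
\]
By \eqref{bH1} and Lemma \ref{key} with $k=1$ and $u=0$, we also have $\|b\|_{H^1}\le C\varepsilon+\frac14\|v\|_{H^1}$. Adding the two bounds proves (i).

(ii) By \eqref{tracek},
\[
\|v\|^2_{H^{1/2}(\Gamma)}\le\|v\|_{L^2(\Gamma)}\|v\|_{H^1(\Gamma)}\le C\varepsilon\|v\|_{H^1}.
\]
So (i) and \eqref{bH1} give
\begin{equation}\label{bhalf}
\|b_n\|_{H^1}\le C(\Omega,f)\,\varepsilon_n^{1/2}.
\end{equation}
Along a subsequence, $v_n\to u\in V$ weakly in $H^1$ and strongly in $L^4$. Then $v_n\cdot\nabla v_n\to u\cdot\nabla u$ weakly in $L^{4/3}$, and hence strongly in $H^{-1}$. In $V'$ we have $-\Delta y_n=f+r_n-v_n\cdot\nabla v_n$. Therefore $y_n\to u$ strongly in $V$, and $u$ solves \eqref{NS} with some pressure $p$. By \eqref{bhalf}, $e_n=v_n-u$ tends to $0$ in $H^1$. Subtracting the momentum equations gives
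\[
\|q_n-p\|_{L^2/\R}\le C(\varepsilon_n+\|e_n\|_{H^1}).
\]

For the rate, note that $e_n-b_n\in V$ and
\[
\mathcal T_u(e_n-b_n)=r_n-e_n\cdot\nabla e_n-u\cdot\nabla b_n-b_n\cdot\nabla u\quad\text{in }V'.
\]
If $\mathcal T_u$ is invertible, then $\|e_n\|_{H^1}\le C(\varepsilon_n+\|b_n\|_{H^1}+\|e_n\|^2_{H^1})$. The last term can be absorbed for large $n$. Now \eqref{bhalf} gives the bound $C\varepsilon_n^{1/2}$. Since $v_n=e_n$ on $\Gamma$, estimate \eqref{bH1} and Lemma \ref{key} with $k=1$ and small $\eta$ give the bound $C(\varepsilon_n+E^1_{N_n}(u))$.

(iii) Let $\beta_N=o(N)$. Apply Theorem \ref{thmsharp} with $\eta$ tending to $0$ slowly as $N\to\infty$. This gives $\phi_N\in\RN$ with
\[
\|\nabla^2\phi_N\|=1,\qquad\|\Delta\phi_N\|+\beta_N\|\nabla\phi_N\|_{L^2(\Gamma)}\to0 .
\]
Put $v_N=\nabla\phi_N$ and $q_N=\Delta\phi_N-\frac12|\nabla\phi_N|^2$. For $f=0$ the momentum residual vanishes identically, so the loss with weight $\beta_N$ tends to $0$. But $\|\nabla v_N\|=1$, whereas the only solution of \eqref{NS} is $u=0$. \qed

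\end{document}
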